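# How many observations does an optimal dependence tree need? A hierarchy of divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

The edges of the tree that best approximates a distribution in Kullback–Leibler divergence can be inferred from small samples. This paper asks how many observations of k binary variables are needed when closeness is measured in another way and the tree must be optimal within a fixed additive error. For any lower semicontinuous divergence that obeys data processing, Ω(2^{kd/(d+1)}) observations are necessary in the worst case, at some fixed accuracy, unless on positive distributions the divergence is a function of the Rényi divergences of orders 1,…,d. For f-divergences, a matching procedure is given for distributions within a constant factor of an unknown tree distribution with parameters bounded away from 0 and 1. On this class, the only exponents of the sample size below 1 are 0, 1/2, 2/3, 3/4, …, and the exponent can be read from f. Pearson's χ² has exponent 1/2. Total variation and Hellinger distance have exponent 1.

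## 1 Introduction

Suppose that N independent records of k binary variables are drawn from an unknown distribution P. We want to know which edges belong to the tree that best approximates P. If "best" refers to the Kullback–Leibler divergence KL, that tree is a maximum spanning tree for mutual information [7]. Zaffalon [14] made the inference cautious, by bounding the mutual informations and keeping only the edges common to all plausible trees (see also [15]). He also suggested using other indexes, such as φ², and noted that their optimality would require a counterpart of Chow and Liu's theorem.

Behind this remark lies a basic question. If another notion of closeness is adopted, how much data does *any* method need to infer the edges of the optimal tree?

The answer is governed by an integer, which I call the *order* of the divergence. A divergence of order d ≥ 2 requires about 2^{(1−1/d)k} observations. This is the size at which a nearly uniform distribution begins to produce the same complete record d times. The lower bound assumes only data processing and lower semicontinuity. For f-divergences it is tight on the nearly tree-structured distributions of Section 2, as the table shows.

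| Divergence | Order | Exponent γ in N ≈ 2^{γk} |
|---|---|---|
| Kullback–Leibler | 1 | 0 |
| Pearson's χ², which underlies φ² | 2 | 1/2 |
| f(t) = a·t ln t + polynomial of degree d ≥ 2 | d | 1 − 1/d |
| Total variation, Hellinger, Jensen–Shannon | ∞ | 1 |
| Every other f-divergence | ∞ | at least 1 |

Section 2 states the results. Section 3 abstracts from sampling and builds a dependence that matters to the divergence but is invisible to d moments. Section 4 hides it among k variables. It also shows that, for χ² and Hellinger distance, a reliable procedure may be unable to report even the edges of an exact tree. Section 5 gives the upper bounds.

Polynomial sample bounds for KL are known [10, 4]. For total variation, Bousquet, Kane and Moran [6] show that selection between two fixed models cannot beat a factor 3 with a sample size independent of the domain. Aiyer et al. [2] prove impossibility results for evaluating Rényi divergences by means of rare points, whereas the hard distributions of Theorem 1 have bounded densities. KL has been singled out among f-divergences by a cancellation identity [9] and by a moment matching property [3]. The characterizations of KL and of Rényi divergences in [13, 11] assume additivity, which is not assumed here.

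The closest precedent for the exponents is the work of Acharya et al. [1]. They found the contrast between integer and non-integer orders in the *estimation* of Rényi entropy, and Section 5 uses their type of estimator. Lower bounds by matching moments go back to Raskhodnikova et al. [12]. Hardness of estimation does not imply hardness of choosing a tree, however. The value of KL is itself hard to estimate, and yet its optimal tree is easy to find.

## 2 Technical introduction

A *pair* E = (P,Q) consists of two distributions on a finite set. It is *positive* if neither has zeros. A *garbling* of E is obtained by applying one Markov kernel to both members. A *divergence* assigns to each pair a value D(E) = D(P‖Q) ∈ [0,∞], subject to two conditions:

- D does not increase under garbling (data processing);
- D is lower semicontinuous on the pairs over each fixed set.

Examples are the f-divergences D_f = Σ Q f(P/Q), with f convex on (0,∞), f(1) = 0 and the usual limits at the boundary. Others are the Rényi divergences D_α = (ln S_α)/(α−1), where

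$$S_\alpha=\sum_x P(x)^\alpha Q(x)^{1-\alpha},$$

and D_1 = KL. The **order** of D is the least d ≥ 1 such that any two positive pairs with equal KL, S_2, …, S_d have equal D. It is ∞ if there is no such d.

A *tree distribution* on {±1}^k is a product of conditional probabilities of each variable given its parent in a rooted spanning tree T. Let Δ(T) be the minimum of D(P‖Q) over the tree distributions Q on T. The tree T is *ε-optimal* if Δ(T) ≤ min Δ + ε.

For KL and fixed ε, O(log k) observations reveal every edge shared by all ε-optimal trees. Each cycle through such an edge contains an edge whose mutual information is smaller by more than ε. Confidence intervals of width ε/2 therefore put it in the common pattern of [14, Theorem 1].

Two questions arise: (i) what is lost with a divergence of higher order, and (ii) what can still be achieved? The first is answered as follows.

**Theorem 1** *Let D be a divergence of order greater than d ≥ 1. There are constants B, ε > 0 and k₀, depending only on D and d, with the following property. For every k ≥ k₀+2 and every procedure, possibly randomized, that maps N observations to a forest, there are a distribution P on {±1}^k and an edge e such that:*

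*(a) 1/B ≤ 2^k P(x) ≤ B for all x, and the variables are pairwise independent fair bits;*

*(b) every ε-optimal tree contains e;*

*(c) the procedure outputs e with probability at most*

$$\frac{2}{k-k_0}+\frac{N^{d+1}}{2^{d(k-k_0)}}.$$

For the second question, fix B ≥ 2. Let 𝒫(k,B) be the set of P such that 1/B ≤ P/R ≤ B for some tree distribution R whose conditional probabilities are all at least 1/B. Neither R nor its tree is known. Let N*(k,B,ε) be the least sample size with which some procedure returns an ε-optimal tree with probability at least 2/3, for every P ∈ 𝒫(k,B). Asymptotic statements refer to k → ∞.

**Theorem 2** *The order d of D_f is the least d ≥ 1 such that f(t) is a multiple of t ln t plus a polynomial of degree at most d, and is ∞ if there is none.*

*(a) If d = 1, then N\* is polynomial in k, for all B and ε.*

*(b) If 2 ≤ d < ∞, then N\* = O(2^{(1−1/d)k} k log k) for all B and ε, and N\* = Ω(2^{(1−1/d)k}) for suitable B and ε.*

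*(c) If d = ∞, then for each γ < 1 there are B and ε with N\* = Ω(2^{γk}). Moreover, N\* = O(2^k) for all B and ε, provided that f(0+) < ∞ and that, for large t, either f(t) = O(t) or f lies between positive multiples of t ln t and of a power of t.*

The exponent in the table is the supremum over B and ε of limsup k⁻¹ log₂ N*. Part (a) is known and is included for comparison.

### 2.1 Comparing pairs

If P has no zeros, the ratio Z = Q/P has mean one under P. Define the *profile*

$$G_E(u)=\mathbb E(Z-u)_+-(1-u)_+,\qquad u\ge 0 .$$

It depends only on the law of Z, and linearly so. The same notation will be used for any bounded non-negative variable of mean one, and for its law. The *range* is the smallest closed interval that supports the law. Continuous laws serve only as an intermediate tool, and D is always evaluated on finite pairs. Three facts are needed.

**(G1)** The profile is continuous and non-negative. It is positive exactly in the interior of the range.

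**(G2)** For finite pairs whose first members have no zeros, E′ is a garbling of E if and only if G_{E′} ≤ G_E. This is Blackwell's theorem [5].

**(G3)** Let Z be non-constant, let U be a distribution with U/P bounded away from zero, and for 0 < η < 1 put E^η = ((1−η)P+ηU, (1−η)Q+ηU). Then G_{E^η} ≤ (1−η)G_E, and the range of E^η lies in the interior of that of E.

The inequality in (G3) follows from the subadditivity of (·)₊. The inclusion holds because the new ratio is an average of Z and 1, with a weight on 1 that is bounded away from zero.

## 3 A dependence that d moments do not reveal

Let μ₊ and μ₋ be laws of mean one with compact support in (0,∞). For x ∈ {±1}³ write σ = x₁x₂. Each distribution R on {±1}³ defines

$$E(R)=\Big(\tfrac18\,\ell\,\mu_\sigma(d\ell),\ R(x)\,\mu_\sigma(d\ell)\Big),$$

whose profile is

$$G_{E(R)}(u)=\sum_x\int\big(R(x)-u\ell/8\big)_+\,\mu_\sigma(d\ell)-(1-u)_+ .\tag{1}$$

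When μ± are uniform on lists ℓ±(w), w ∈ ℤ_M, we regard E(R) as a pair on {±1}³ × ℤ_M.

A tree with the edge {1,2} can use R_θ(x) = (1+θσ)/8. A tree without it must link X₁ to X₂ through a third variable. Accordingly, call R a *detour* if X₁ and X₂ are independent given X₃. The detours form a compact set.

**Proposition 3** *Let D have order greater than d. There are M = 2^r, positive lists ℓ₊ and ℓ₋ of length M and mean one, a number θ ∈ (0,1), and finite levels c < c′, such that:*

- *the two lists have equal power sums of orders 1,…,d;*
- *D(E(R_θ)) ≤ c;*
- *D(E(R)) > c′ for every detour R.*

The proof takes up the rest of the section. It joins two pairs that D distinguishes by a path with constant moments. It then shows that every short step of the path can be realized by an edge and cannot be realized by a detour.

### 3.1 A path with constant moments

Take positive pairs A and A′ with equal KL, S_2, …, S_d and with c := D(A′) < D(A). Neither has equal members, for otherwise both would, and their divergences would coincide. The laws ν_A and ν_{A′} of their ratios give equal integrals to every function in

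$$\mathcal V=\operatorname{span}\big(\{1,\ z,\ \ln z\}\cup\{z^{1-j}:2\le j\le d\}\big).$$

Call a law ν *low* if D(F) ≤ c for every positive pair F with G_F ≤ G_ν. By (G2), a law with profile at most G_{A′} is low.

Scale A by 1−2η and add a point of mass 2η to both members. By semicontinuity, the divergence of this pair exceeds c for some η ∈ (0,1/2), which we fix. Hence a law with profile at least (1−2η)G_A is not low.

Let I be the range of A′. Since ν_{A′} has atoms at both ends of I, every mean-one law on I has profile at most a constant times G_{A′}. Take one that dominates a positive multiple of the Lebesgue measure Leb_I, and mix it with enough of the point mass δ₁. This gives a law ξ with the same domination property and with G_ξ ≤ G_{A′}.

For τ ∈ [0,1], let the interval I_τ grow linearly from I to a compact interval of (0,∞) that also contains the range of A. Let h_τ ∈ 𝒱 be the unique function for which Leb_{I_τ} − h_τ Leb_I annihilates 𝒱. It depends smoothly on τ, and h₀ = 1. For small β > 0,

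$$\xi_\tau=\xi+\beta\,(\mathrm{Leb}_{I_\tau}-h_\tau\,\mathrm{Leb}_I)$$

is a mean-one law that dominates β·Leb on I_τ. Define

$$\nu_\tau=\begin{cases}(1-\eta)\nu_{A'}+\eta\xi_\tau,&0\le\tau\le1,\\ (1-\eta)\big[(2-\tau)\nu_{A'}+(\tau-1)\nu_A\big]+\eta\xi_1,&1\le\tau\le2,\end{cases}$$

and put ν_{τ,s} = sν_τ + (1−s)δ₁ for s ∈ [1/2,1]. Then ν₀ is low, and the profile of ν₂ is at least (1−η)G_A.

For fixed s, the laws ν_{τ,s} agree on 𝒱. Each dominates a fixed positive multiple of Lebesgue measure on its range. Their distribution functions, and the endpoints of their ranges, are Lipschitz in τ. Their quantile functions on [0,1] are therefore uniformly Lipschitz, both in their argument and in τ.

### 3.2 One step along the path

Let n be large and put θ = n^{−2/3}. Let y and z be the quantile functions of ν_{τ,s} and ν_{τ+1/n,s}, so that ‖z−y‖_∞ = O(1/n). Integrals below are over [0,1], and all estimates are uniform in τ and s.

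For a function b with |b| ≤ 1/2, let μ± be the image of the measure

$$\frac{y(t)\,(1\pm b(t))}{1\pm\theta}\,dt\qquad\text{under}\qquad t\mapsto\frac{1\pm\theta}{y(t)} .$$

Its j-th moment is (1±θ)^{j−1}∫(1±b)y^{1−j}. The moments of orders 0,…,d agree for the two signs exactly when

$$\int b\,y^{1-j}=\frac{(1-\theta)^{j-1}-(1+\theta)^{j-1}}{(1-\theta)^{j-1}+(1+\theta)^{j-1}}\int y^{1-j},\qquad 0\le j\le d.\tag{2}$$

The right sides are O(θ). The cases j = 0 and j = 1 read ∫by = θ and ∫b = 0. They make μ± probability laws of mean one.

To solve (2), start from

$$b_0=\frac{1-(1-\theta^2)z/y}{\theta}=-\frac{z-y}{\theta y}+\frac{\theta z}{y}=O(n^{-1/3}).$$

For 0 ≤ j ≤ d, the power with exponent −j has a primitive in 𝒱. Since the laws of y and z agree on 𝒱, Taylor's formula gives ∫(z−y)y^{−j} = O(n^{−2}). Thus b₀ satisfies (2) with errors O(θ).

Fix non-degenerate closed intervals J ⊂ int J′ and J′ ⊂ int I. The Gram matrix of the functions y^{1−j} on the set {y ∈ J} is uniformly positive definite. So (2) has an exact solution

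$$b=b_0+\mathbf 1_{\{y\in J\}}\sum_{j=0}^d a_j\,y^{1-j},\qquad a_j=O(\theta),$$

and b = O(n^{−1/3}).

Put z̃ = y(1−θb)/(1−θ²). This function has mean one. It differs from z by O(θ²), and only at points where both lie in J′. Its profile therefore equals G_z outside J′ and differs from G_z by O(θ²) on J′. Since G_z is bounded away from zero on J′,

$$G_{\tilde z}\ge(1-\kappa)G_z,\qquad \kappa=O(n^{-4/3}),\tag{3}$$

where κ is chosen independently of τ and s.

### 3.3 Excluding detours

Draw t uniformly from [0,1], and then draw x with probability (1+σb(t))/8 ≥ 1/16. The ratio of E(R) has the law of

$$Z=y(t)\,Y(x),\qquad Y(x)=\frac{8R(x)}{1+\theta\sigma}.$$

In particular G_{E(R_θ)} = G_y. I claim that, for large n,

$$G_{E(R)}\ge(1-\kappa)G_z\qquad\text{for every detour }R.\tag{4}$$

Let ρ = 𝔼_R σ and h = max|8R−1|, and let a = max Y − min Y ≤ 16. If h ≤ 1/2, the conditional means of X₁ and X₂ given X₃ are at most 2h in absolute value. Conditional independence then gives |ρ| ≤ 4h². This inequality is trivial for h > 1/2.

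The mean of Y under R_θ is one, so |Y−1| ≤ a. Hence h ≤ θ+2a and |ρ−θ| ≤ a. If a ≤ θ/2, these bounds would give θ/2 ≤ 16θ², which is false for large n. Thus

$$a>\theta/2,\qquad |\rho|\le64a^2 .$$

A direct computation gives the conditional mean of Z given t:

$$\bar z=\tilde z+\frac{\rho\,y\,(b-\theta)}{1-\theta^2}.$$

Consequently z̄ = z̃ + o(a²) and z̄ = z + o(a), uniformly in t and R, as n → ∞.

Given t, the values of Z have a spread of at least c₁a, where c₁ > 0 is a fixed lower bound for y. Each x has probability at least 1/16. So Z takes one value at least c₁a/16 above z̄, and one at least c₁a/16 below it.

Let u lie in the range of z. If |z(t)−u| ≤ c₁a/64, then |z̄(t)−u| ≤ c₁a/32 for large n, and

$$\mathbb E[(Z-u)_+\mid t]-(\bar z(t)-u)_+=\min\big\{\mathbb E[(Z-u)_+\mid t],\ \mathbb E[(u-Z)_+\mid t]\big\}\ge \frac{c_1a}{512}.$$

Since z is Lipschitz, such t form a set of measure at least a constant times a. For all other t the left side is non-negative. Hence, for a constant c₂ > 0,

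$$G_{E(R)}(u)\ge G_{\bar z}(u)+c_2a^2\ge G_{\tilde z}(u).$$

Together with (3), this proves (4) on the range of z. Outside that range G_z = 0, and (4) is trivial.

### 3.4 Passing to finite lists

Consider the laws ν_{i/n,(1−κ)^i} for 0 ≤ i ≤ 2n. The first is low. Since nκ → 0, the last has profile at least (1−2η)G_A for large n, and so is not low. Fix such an n, and a step from a low law to one that is not low.

For this step, the law of y is low. By (4), there is also a positive pair F with D(F) > c and G_F ≤ G_{E(R)} for every detour R. The members of F differ, since otherwise F would be a garbling of A′.

By semicontinuity, choose a pair F′ = F^{η₁} as in (G3), and a level c′, with D(F′) > c′ > c. By (G1) and (G3), G_F − G_{F′} has a positive lower bound on the range of F′. Therefore G_{E(R)} ≥ G_{F′} remains true, for all detours, after sufficiently small changes of the profiles (1) on that range. We make two such changes.

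First, replace ℓ by (1−η₂)ℓ+η₂ and θ by (1−η₂)θ, with η₂ small. The moments of μ₊ and μ₋ still agree. The effect on E(R_θ) is the operation in (G3), with U = μ_σ(dℓ)/8. Its profile is now at most (1−η₂)G_y, and its range lies in the interior of that of y.

Second, replace each μ± by the list of its M mid-quantiles, with M = 2^r large. To restore the moments, replace each entry ℓ by ℓ+p±(ℓ), where p± is a polynomial of degree less than d. As M → ∞, the map from the coefficients of p± to the first d moments converges, with its derivatives, to the corresponding map for μ±. Up to a scaling of the rows, the Jacobian of the limit map at zero is the Hankel moment matrix of μ±. This matrix is invertible because μ± has infinite support. The inverse function theorem thus gives p± → 0 for which the lists have exactly the moments of μ± up to order d.

As M → ∞, the profiles (1) converge uniformly in R and on bounded sets of u. The range of E(R_θ) stays in a compact subset of the interior of the range of y. For large M we therefore have G_{E(R_θ)} ≤ G_y, and G_{E(R)} ≥ G_{F′} for every detour. Lowness gives D(E(R_θ)) ≤ c, and (G2) gives D(E(R)) > c′. This proves Proposition 3. ∎

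## 4 Hiding an edge

Reserve k₀ = mr variables and divide them into m blocks of r bits. Read each block as an integer, and let W be the sum of these integers modulo M = 2^r. Call the other variables *visible*, and let g denote their joint value. Given permutations π = (π_g) of ℤ_M, put V = π_g(W).

Take a set Γ of s visible variables, a positive distribution R₀ on them, and a positive mean-one list ℓ_v for each v ∈ {±1}^Γ. Define

$$P_\pi(x)=R_0(x_\Gamma)\,2^{s-k}\,\ell_{x_\Gamma}(V(x)).\tag{5}$$

The next lemma shows that a tree distribution cannot profit from V.

**Lemma 4** *For each η > 0, the following holds when m is large in terms of η, s and M only. Let Q be any tree distribution, and let Γ′ consist of Γ and at most one further variable. Then (P_π,Q) has a garbling whose members are within η, in total variation, of the law of (X_{Γ′},V) under P_π and of Q_{Γ′} ⊗ uniform, respectively.*

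**Proof.** Consider the least significant bits of the blocks, omitting any in Γ′. A tree is bipartite, so some set K of at least (m−1)/2 of them contains no edge. Condition on a configuration of the variables outside K that has positive Q-probability. Under Q, the bits in K are then independent. There are two cases.

Suppose that at least half of these bits have probabilities in [1/4,3/4]. Then every non-trivial character of W has conditional mean exponentially small in m. Hence W, and so V, is conditionally almost uniform.

Otherwise, at least half of the bits have a value of probability greater than 3/4. Call x *exceptional* if at least 5/8 of these biased bits take their likely values. By Hoeffding's inequality, this event has conditional probability 1−o(1) under Q and o(1) under the uniform distribution, as m → ∞.

The garbling outputs (X_{Γ′},V), except that V is replaced by a fresh uniform value when x is exceptional. Under Q, the output is close to Q_{Γ′} ⊗ uniform in both cases. Since P_π is at most 2^s M times the uniform distribution, the replacement changes its image by o(1). ∎

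**Proof of Theorem 1.** Take the lists of Proposition 3. For an edge e = {i,j} between visible variables, put

$$P_{e,\pi}(x)=2^{-k}\,\ell_{x_ix_j}(V(x)).$$

Take m ≥ 3. Any two variables miss a whole block, and summing over that block averages the list to one. This proves (a).

If T contains e, then Q = 2^{−k}(1+θx_ix_j) is a tree distribution on T. The pair (P_{e,π},Q) has the same profile as E(R_θ), so Δ(T) ≤ c.

If T omits e, let X_v be an interior variable on the path from i to j. For any Q on T, the marginal R of (X_i,X_j,X_v) is a detour. By Lemma 4, (P_{e,π},Q) has a garbling within η of E(R). The pairs E(R), with R a detour, form a compact subset of the open set {D > c′}. For η small, and hence for a fixed large m, we obtain Δ(T) ≥ c′. This proves (b) with ε = (c′−c)/2.

Now choose the permutations independently and uniformly. For every π, the visible value g is uniform. So the probability that some value of g occurs more than d times in the sample is at most N^{d+1}2^{−d(k−k₀)}.

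Consider a sample in which this does not happen. Its probability, averaged over π, is 2^{−kN} times a product with one factor for each observed g. That factor has the form

$$\mathbb E\,\prod_{t=1}^{h}\ell_\pm\big(\pi_g(w_t)\big),\qquad h\le d .$$

This is a symmetric polynomial of degree h in the entries of the list. It is therefore determined by the first d power sums, and it is the same for both signs. On such samples, the averaged law does not depend on e.

A forest contains at most a fraction 2/(k−k₀) of the edges between visible variables. So some e satisfies the bound in (c) on average over π, and hence for some π. ∎

### 4.1 Reliable edges

Call a procedure *δ-reliable* if, for every positive P, with probability at least 1−δ each edge that it outputs belongs to some optimal tree. Such a procedure may abstain, as in [14]. For Rényi divergences other than KL, it must abstain even on simple data. This covers Hellinger distance and χ², whose optimal trees are those of D_{1/2} and D₂.

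**Theorem 5** *Let D = D_α with 0 < α < ∞ and α ≠ 1. Let R₀ be any positive distribution on s ≥ 3 binary variables, for instance a tree distribution. Form P₀ by adding k−s independent fair bits. There is k₁, depending only on α and R₀, such that for k ≥ k₁ a δ-reliable procedure run on N observations from P₀ outputs any given edge among the s variables with probability at most δ + N²2^{k₁−k}.*

**Proof.** Let the edge be {1,2}, and put R*(v) = 2^{−s}(1+v₁v₃/2)(1+v₂v₃/2). Over positive mean-one lists of length M, the mean of ℓ^α takes every value strictly between 1 and M^{α−1}. For suitable λ > 0 and M, we can thus choose lists ℓ_v for which this mean is λ(R*(v)/R₀(v))^α. Use them in (5), with Γ the given s variables.

For any R on Γ, the divergence of the law of (X_Γ,V) from R ⊗ uniform equals

$$\frac{\ln\lambda}{\alpha-1}+D_\alpha(R^*\|R).$$

The divergence of P_π from the tree distribution R* ⊗ uniform is the first term alone.

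If Q is a distribution on a tree containing {1,2}, then X₃ is independent of one of X₁, X₂ given the other. These conditions define a compact set of marginals that excludes R*. By Lemma 4 and semicontinuity, for a fixed large m no optimal tree for P_π contains {1,2}. So the procedure outputs this edge with probability at most δ under every P_π.

Averaged over π, the law of the sample agrees with that under P₀ on samples whose visible values are distinct. Under P₀, a repetition has probability at most N²2^{k₀+s−k}. Take k₁ = k₀+s. ∎

## 5 Discovering trees from repeated records

The upper bounds rest on the fact that, in 𝒫(k,B), KL controls all the S_j independently of k.

**Lemma 6** *Let P ∈ 𝒫(k,B), and let Q be a tree distribution with KL(P‖Q) ≤ C. For each integer j ≥ 1, S_j is bounded in terms of B, C and j only.*

**Proof.** Let R be as in the definition of the class. Then

$$\mathrm{KL}(R\|Q)\le B\,\mathbb E_P\ln_+(BP/Q)\le B(\ln B+C+1)=:C'.$$

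We use a lemma of Daskalakis and Pan [8]. For any two trees, the variables can be ordered so that, in both trees, each variable is separated from the earlier ones by the same set of at most five earlier variables.

For completeness, here is the argument. Delete the vertices one at a time, so that every remaining component of either tree has at most two deleted neighbours, except possibly one component with three. If there is such a component, delete the median of its three neighbours. Otherwise, delete a vertex adjacent in the first tree to a deleted one, or any vertex at the start. Both moves preserve the condition, and the separating set has at most 3+2 elements.

Factorize R and Q in this order. Every configuration of h variables has R-probability at least B^{−h}. Let κ_i be the largest KL divergence between the conditional laws of the i-th variable, over the configurations of its separating set. The chain rule gives Σκ_i ≤ B⁵C′.

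The conditional probabilities r of R are at least B^{−6}. Since the κ_i are bounded, the conditional probabilities q of Q lie in a fixed compact subset of (0,1). Taylor's formula and Pinsker's inequality then give

$$r^jq^{1-j}+(1-r)^j(1-q)^{1-j}\le1+C''\kappa_i .$$

Summing out the variables in reverse order yields Σ R^jQ^{1−j} ≤ exp(C″B⁵C′). Finally, P ≤ BR. ∎

Suppose now that f is not affine and has the form

$$f(t)=a\,t\ln t+\sum_{j=0}^d a_jt^j .$$

Then, up to a term that does not depend on Q,

$$D_f(P\|Q)=a\,H(Q)+\sum_{j=2}^d a_jS_j,\qquad H(Q)=-\mathbb E_P\ln Q,\tag{6}$$

for positive Q.

Let Q* be an optimal tree distribution. Its divergence is at most D_f(P‖R), and hence at most the maximum of f on [1/B,B]. By convexity, f grows at least as fast as a positive multiple of t ln t. So KL(P‖Q*) ≤ C₀, where C₀ depends only on f and B.

The algorithm below uses small constants η and τ and a large constant L. It writes (n)_j for n(n−1)⋯(n−j+1).

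**Algorithm 7**

1. List as candidates all tree distributions whose conditional probabilities are positive multiples of 1/k².
2. Estimate each H(Q) within η ≤ 1 by a sample mean. Keep the candidates whose estimate is within C₀+3 of the smallest.
3. If d ≥ 2, draw Θ(k log k) fresh batches. Their sizes are independent Poisson variables of mean N₀ = L·2^{(1−1/d)k}. In each batch, let n_x be the number of copies of the record x. For each kept Q and each 2 ≤ j ≤ d, compute

$$\widehat S_j=\sum_{x:\,Q(x)\ge\tau2^{-k}}\frac{(n_x)_j}{N_0^{\,j}\,Q(x)^{j-1}},$$

   and take the median over the batches.
4. Insert the estimates in (6), and output the tree of a kept candidate that minimizes the result.

**Proposition 8** *For every B and ε, the constants can be chosen so that, for large k and all P ∈ 𝒫(k,B), Algorithm 7 returns an ε-optimal tree with probability at least 2/3. It uses polynomially many observations if d = 1, and O(2^{(1−1/d)k} k log k) otherwise.*

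**Proof.** Each cell of a pairwise marginal of P has probability at least B^{−3}. Since KL(P‖Q*) ≤ C₀, the corresponding cells of Q* are bounded away from zero. Rounding Q* therefore gives a candidate Q° with Q°/Q* = 1+O(1/k) everywhere. By (6) and Lemma 6, its divergence is within o(1) of the optimum.

There are exp(O(k log k)) candidates, and |ln Q| ≤ 2k ln k for each. By Hoeffding's inequality, step 2 succeeds with probability 1−o(1) using polynomially many observations. In that case Q° is kept, and every kept Q has KL(P‖Q) ≤ 2C₀+6. Lemma 6 thus applies to all kept candidates.

In a batch, the n_x are independent Poisson variables of means λ_x = N₀P(x), and

$$\mathbb E(n_x)_j=\lambda_x^j,\qquad \operatorname{Var}(n_x)_j=\sum_{i=1}^j\binom ji^2i!\,\lambda_x^{2j-i}.$$

The omitted records have total Q-probability at most τ. By the Cauchy–Schwarz inequality, the bias of Ŝ_j is at most (τS_{2j})^{1/2}. This is below η for small τ. The variance of Ŝ_j is at most a constant times

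$$\sum_{i=1}^jN_0^{-i}\,(2^k/\tau)^{i-1}S_{2j-i}=\sum_{i=1}^jL^{-i}\,\tau^{1-i}\,2^{k(i/d-1)}S_{2j-i}.$$

Since i ≤ d, the variance is below η²/4 for a large constant L. Each batch is then accurate within 2η with probability at least 3/4. With a sufficiently large multiple of k log k batches, all the medians are accurate within 2η with probability 1−o(1).

For η small in terms of ε and f, the output is ε-optimal. Finally, the total size of the batches exceeds twice its mean with probability o(1), so the sample can be capped at that size. ∎

### 5.1 Completing the classification

**Proof of Theorem 2.** If f lies in the span of 1, t, t ln t, t², …, t^d, then D_f clearly has order at most d. If it does not, some finitely supported signed measure on (0,∞) annihilates this span but not f. Its positive and negative parts have equal mass and equal first moment. Scale them so that both quantities are below one, and add a common atom to obtain two laws of mean one. Regarded as laws of P/Q under Q, they define positive pairs with equal KL, S₂, …, S_d and different D_f. This identifies the order.

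The lower bounds now follow from Theorem 1, whose distributions belong to 𝒫(k,B) once B ≥ 2. For (b), apply that theorem with d−1 in place of d. For (c), apply it with d arbitrarily large. The upper bounds in (a) and (b) are Proposition 8, the case of affine f being trivial.

It remains to prove the upper bound in (c). Suppose first that f(0+) < ∞ and f(t) = O(t). Then F(p,q) = qf(p/q) is continuous and homogeneous on the closed quadrant. Hence, for every η > 0,

$$|F(p,q)-F(p',q')|\le\eta(p+q)+C_\eta\big(|p-p'|+|q-q'|\big).$$

So D_f is uniformly continuous in total variation, independently of k. With O(2^k) observations, the empirical distribution is as close to P as required with probability at least 9/10. It suffices to minimize its divergence from the tree distributions.

In the other case, KL(P‖Q*) is again bounded, and we run steps 1 and 2 of Algorithm 7. Replace f beyond a large constant t₀ by a tangent line. Since f grows at most polynomially, Lemma 6 shows that this changes the divergences of Q* and of all kept candidates by O(1/t₀). The modified function is of the first type, so minimizing its empirical divergence over the kept candidates gives an ε-optimal tree. ∎

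## 6 Conclusions

The choice of a divergence decides how much data is needed to infer an optimal dependence tree. Kullback–Leibler needs only pairwise frequencies. An f-divergence of finite order d ≥ 2 needs, in the worst case, a sample large enough to contain d-fold repetitions of whole records. On nearly tree-structured distributions, counting those repetitions is also enough. Since Theorem 1 applies to every procedure, replacing mutual information by φ² or by any other index cannot avoid this cost. By Theorem 5, neither can caution, in the case of χ² and Hellinger distance.

The results have some limits. The constants B and ε in the lower bounds depend on the divergence and on d, and they are not explicit. The bounds concern additive error, so they do not exclude approximation within a constant factor from small samples. Algorithm 7 settles the sample size up to a factor k log k, but it searches exhaustively. Finally, outside the f-divergences, finite order has been shown to be necessary for an exponent below one, but not sufficient. It remains open whether the exponent of every divergence, when below one, has the form 1 − 1/d.
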